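\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newenvironment{prf}{\noindent{\bf Proof:} \hspace*{1mm}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Cost of Sybil-Proof and Collapse-Proof Crowdsourcing on Random Trees:\\ Thresholds at Two and at the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A planner who pays for referrals faces two opposite manipulations: one agent can pose as several (a sybil attack), and several can pose as one (a collapse attack). We determine the cost of resisting both. The network is a bounded-degree branching process with mean $b>1$, and each agent can execute the task with probability $1/n$. The planner sees the tree of successful referral chains, pays at least one unit to each agent on the winning chain, and must succeed with a fixed probability below the survival probability of the network. We require sybil-proofness in Bayes--Nash equilibrium and collapse-proofness on every reported tree. At the shortest feasible deadline, the minimum expected cost over all such mechanisms, randomized ones included, is $\Theta(\log n)$ for $b\ge2$, $\Theta(n^{\alpha})$ for $\varphi<b<2$, $\Theta(n/\log n)$ for $b=\varphi$, and $\Theta(n)$ for $b<\varphi$. Here $\alpha=\log_b\frac1{b-1}$ and $\varphi$ is the golden ratio. Thus the threshold $b=2$, which Kleinberg and Raghavan found for one form of contract, holds for this entire class. Waiting $L$ more rounds saves at most a factor $O(L)$. For $b<2$ and deadlines up to $n^{1/3}$, allowing a collapse to gain any fixed factor above one lowers the optimal exponent from $\theta=\min\{\alpha,1\}$, its value at the shortest deadline, to exactly $\theta/(1+\theta)$.
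\end{abstract}

\section{Introduction}
Some tasks can be executed by very few people, and the owner of the task does not know who they are. She can reach them by asking her acquaintances to pass the request on, and by promising to pay the chain of referrals that ends in success. The DARPA Red Balloon Challenge was won in this way \cite{Pickard}. The planner, however, learns the chain only from its members, who can misreport it in two directions.

\noindent{\bf Sybil Attack.} An agent inserts fake identities below herself and collects the rewards of several positions.

\noindent{\bf Collapse Attack.} Several adjacent agents merge into one, because the single position pays more than theirs do together.

Nath, Dayama, Garg, Narahari and Zou \cite{Nath} identified the second attack. They proved that no reward scheme based on chain positions can resist both attacks in dominant strategies while paying every contributor. Their argument lets an attacker keep her place on the winning chain however many identities she adds. In a search of bounded depth, an agent who passes the task on takes a risk by lengthening the chain, since she may push the only solver out of reach. Once this risk is counted, the question becomes quantitative: {\em how much money and time does a planner need in order to resist both attacks?}

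We answer this question in the standard branching process model of such searches. The answer depends on the mean number $b$ of recruits per agent, and it changes at $b=2$ and at the golden ratio $b=\varphi=(1+\sqrt5)/2$.

\section{Prior Work}
Two lines of work are relevant. The first measures cost but leaves out collapse attacks. The second studies collapse attacks without a stochastic model of the search.\\
{\bf Cost on Random Trees:} Kleinberg and Raghavan \cite{KR} introduced query incentive networks with {\em fixed-payment contracts}, in which each agent keeps part of the reward offered to her and offers the rest to her recruits. An answer of rarity $n$ then costs $O(\log n)$ if $b>2$, and $n^{\Omega(1)}$ if $b<2$. Arcaute et al.\ \cite{Arcaute} extended this to general branching processes. Later results suggested that the threshold is a weakness of this particular contract. Cebrian et al.\ \cite{Cebrian} obtained cost $O(\log n)$ for all $b>1$ with split contracts, which are not sybil-proof. Chen, Wang, Yu and Zhang \cite{Chen} obtained sybil-proofness in equilibrium for all $b>1$, at an expected cost quadratic in the search depth, by rewarding the direct referrer of the winner. They also showed that the fixed-payment equilibrium is sybil-proof. Their analysis requires an attacker to attach all her recruits to a single identity, and it leaves collusion open (see also \cite{ZT}).\\
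{\bf Sybil and Collapse Attacks Together:} After their impossibility theorem, Nath et al.\ \cite{Nath} relaxed sybil-proofness, and asked what would follow from relaxing collapse-proofness instead. Zhang, Zhang and Zhao \cite{ZZZ} and Zhang and Tang \cite{ZT} gave further impossibility results, and mechanisms that resist small coalitions or satisfy approximate properties. In these three papers, rewards depend only on positions in the winning chain, and the incentive constraints are imposed chain by chain. Sybil attacks have also been studied in transaction propagation \cite{Babaioff} and multi-level marketing \cite{Drucker,Emek}.

\section{Contributions and Outline}
For $1<b<2$, put
\[
\alpha=\log_b\frac1{b-1},\qquad \theta=\min\{\alpha,1\}.
\]
Note that $\alpha<1$ exactly when $b>\varphi$. The table shows the order of the minimum expected cost of a mechanism that is sybil-proof in Bayes--Nash equilibrium, in the model of Section~\ref{sec:model} and at the shortest feasible deadline. Its middle column defines the function $\Gamma(n)$. In the last column a collapse may gain a fixed factor $\lambda>1$, and the polynomial entries there are tight up to logarithmic factors.
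\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
\ Branching factor\ \ &\ Collapse-proof: $\Gamma(n)$\ \ &\ Approximately collapse-proof\\ \hline
$b\ge2$ & $\log n$ & $\log n$\\
$\varphi<b<2$ & $n^{\alpha}$ & $n^{\alpha/(1+\alpha)}$\\
$b=\varphi$ & $n/\log n$ & $\sqrt n$\\
$1<b<\varphi$ & $n$ & $\sqrt n$
\end{tabular}
\end{center}
The results are as follows.
\begin{enumerate}
\item {\bf A lower bound for arbitrary reward rules} (Theorem~\ref{thm:lower}). The mechanism may randomize, select the winner in any way, use the whole reported tree, and pay agents on losing chains. For $b<2$ the cost is still polynomial in $n$, whereas sybil-proofness alone costs $O(\log^2n)$ \cite{Chen}. Collapse-proofness therefore causes an exponential increase in cost precisely when $b<2$.
\item {\bf A matching mechanism} (Theorem~\ref{thm:upper}). It is deterministic, and its cost bound holds on every outcome. It allows an attacker to spread her recruits over different identities. For $b>\varphi$, including the critical value $b=2$, it is a fixed-payment scheme in the sense of \cite{KR}. For $b\le\varphi$ we add a {\em fork bonus}, paid to the agent at whom the successful chains separate.
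\item {\bf Approximate collapse-proofness} (Theorem~\ref{thm:approx}). For $b<2$ and deadlines up to $n^{1/3}$, every fixed $\lambda>1$ gives the same optimal exponent $\theta/(1+\theta)$. This answers the question of \cite{Nath} in the Bayesian setting.
\item {\bf Time against cost} (Theorem~\ref{thm:char}). One mechanism has the shortest feasible deadline, and it also has the optimal cost exponent among all sybil-proof and collapse-proof mechanisms with deadline $n^{o(1)}$.
\end{enumerate}

\section{The Model}\label{sec:model}
The network and the normalization of payments follow \cite{KR,Chen}. The planner is the root of an infinite $d$-ary tree, whose other nodes are agents. The $d$ children of a node are its {\em contacts}, ordered from left to right. Independently at each node, a number $\xi\in\{0,\dots,d\}$ is drawn from a fixed law, and a uniformly random set of $\xi$ contacts is {\em active}. Only active contacts can be recruited. We assume $b=\E\xi>1$ and write $\zeta<1$ for the extinction probability. Each agent is a {\em solver}, able to execute the task, independently with probability $p=1/n$.

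The planner announces a {\em deadline} $H$ and invites her contacts. Recruitment runs for $H$ rounds, and chains of more than $H$ identities are discarded. A node at depth $k$ is said to be at {\em level} $H-k$, the number of hops that remain. An {\em honest} solver submits her solution together with her chain of referrals, and invites nobody. An honest non-solver at a positive level invites all her contacts.

The planner observes only the {\em report}, which is the union of the submitted chains. It is an ordered rooted tree of height at most $H$ whose leaves have submitted solutions. Its internal nodes other than the root are called {\em forwarders}.

\begin{definition}[Mechanism]
A mechanism consists of a deadline and a possibly randomized rule that, given a report, names at most one leaf as the winner and makes nonnegative payments to the agents in the report. Every agent on the winner's chain must receive at least $1$.
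\end{definition}
Let $R(T,v)$ be the expected payment to $v$ on report $T$. The expected total payment under honest play is denoted by $\cost$. We fix $\sigma\in(0,1-\zeta)$ and call a mechanism {\em feasible} if, under honest play, it names a winner with probability at least $\sigma$. Let $h$ be the least deadline for which the honest report is nonempty with probability at least $\sigma$. Every feasible mechanism has $H\ge h$.

Throughout, $n$ is sufficiently large. Implied constants, and a constant $C$ that may change from line to line, depend only on $d$, the law of $\xi$, and $\sigma$, unless stated otherwise.

\subsection{Desirable Properties}
A recruited agent knows her position and whether she is a solver. She acts before learning anything else, including which of her contacts are active. In a {\em sybil attack} she replaces herself by any finite ordered tree of identities, rooted at her position. She invites each contact from one identity of her choice, or not at all. If she is a solver, she may submit the solution from any set of childless identities. She receives the payments of all her identities.

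\begin{definition}[Sybil-Proofness, SP]
A mechanism is SP if, when all other agents are honest, no sybil attack increases the expected payment of a recruited agent.
\end{definition}

For a connected set $A$ of agents in a report $T$, let $T/A$ be the report in which $A$ is contracted to a single node $x_A$, with the left-to-right order preserved. If $x_A$ is a leaf, then $A$ contained a leaf, so the coalition has a solution to submit. Otherwise $x_A$ is a forwarder.

\begin{definition}[Collapse-Proofness, CP and $\lambda$-CP]
For $\lambda\ge1$, a mechanism is $\lambda$-CP if, for every report $T$ and every connected set $A$ of agents in it,
\[
R(T/A,x_A)\le\lambda\sum_{v\in A}R(T,v).
\]
It is CP if it is $1$-CP.
\end{definition}
When $T$ is a single chain, CP is the condition of \cite{Nath}. With several solvers it also forbids a losing chain to gain by collapsing. Corollary~\ref{cor:position} treats position-based rewards without this additional requirement.

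\subsection{Notation and Estimates}
An agent is {\em successful} if she appears in the report. Let $Q_j(S)$ be the probability that, under honest play, a recruited agent at level $j$ is successful and has the subtree $S$ in the report. Put $a_j=\sum_SQ_j(S)$, and $a_j=0$ for $j<0$. We write $\bullet$ for the one-node tree, and $S^+$ for $S$ with a new root placed above it. Then $Q_j(\bullet)=p$, and for $j\ge1$,
\begin{equation}\label{eq:unary}
Q_j(S^+)=\tau_jQ_{j-1}(S),\qquad \tau_j=(1-p)\,\E\big[\xi(1-a_{j-1})^{\xi-1}\big]\in(0,b].
\end{equation}

The {\em context} of a recruited agent is the union of her own chain and the chains of all solvers outside her subtree, with her position marked as a {\em hole}. It is independent of her type, her action, and the network below her. Write $X[S]$ for the report obtained by planting $S$ in the hole of $X$, and $\Phi(X,S)$ for the expected total payment to the nodes of $S$ in that report. Let $\mu_j(X)$ be the expected number of recruited level-$j$ agents with context $X$ under honest play. The expected number with context $X$ and subtree $S$ is then $\mu_j(X)Q_j(S)$.

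Put $\rho=1/(b-1)$ and $u_j=(1-a_{j-1})^{d-1}$. The following routine estimates are proved in the Appendix.

\begin{lemma}\label{lem:est}
\begin{enumerate}
\item[(a)] $b^h=\Theta(n)$, the sequence $a_j$ is nondecreasing, and $a_j=\Theta(b^j/n)$ for $0\le j<h$.
\item[(b)] There is a constant $C_1>0$ such that, with $\eta_j=1+C_1b^j/n$,
\[
u_j\ge1/\eta_j\quad\text{and}\quad a_{j-1}\le\rho\,\eta_j\,(a_j-a_{j-1})\qquad(1\le j<h).
\]
\item[(c)] There is a constant $\kappa>0$ such that, if $H=h$, the context of any given recruited agent contains no other solver with probability at least $\kappa$.
\end{enumerate}
\end{lemma}

\section{Impossibility and Possibility Results}
\subsection{Impossibility of a Lower Cost}
Fix an SP mechanism. For $0\le j<H$, let $V_j$ be the expected total payment to forwarders at level $j$ under honest play. Let $D_j$ be the part of $V_j$ paid to forwarders whose subtree is $\bullet^+$, that is, whose only child is a solver. Define
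\[
W_j=\sum_X\mu_j(X)\Phi(X,\bullet),\qquad K=\max_{0\le j<H}a_jW_j .
\]
A solver at level $j$ can fabricate any tree $S$ of height at most $j$. Summing her SP constraint over all positions at that level, weighted by the probability of being recruited, gives
\begin{equation}\label{eq:solver}
\sum_X\mu_j(X)\Phi(X,S)\le W_j .
\end{equation}
Multiplying by $Q_j(S)$ and summing over $S$, with $j=H-1$, shows that $\cost\le K$.

\begin{lemma}\label{lem:rec}
Every SP mechanism satisfies, for $2\le j<H$,
\begin{equation}\label{eq:rec}
V_{j-1}\le(b-1)V_j+D_j+d^2a_jK .
\end{equation}
\end{lemma}
\begin{prf}
For $S\ne\bullet$, let $P(X,S)$ be the expected payment to the top two nodes of $S^+$ in $X[S^+]$. An honest non-solver at level $j$ produces each subtree $S\neq\bullet$ with probability $Q_j(S)/(1-p)$. If she instead inserts one fake identity between herself and all her contacts, she produces $S^+$ with probability $Q_{j-1}(S)/(1-p)$, and she owns its top two nodes. Summing SP over positions and using (\ref{eq:unary}), we get
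\[
V_j\ge\sum_{X,\,S\ne\bullet}\mu_j(X)Q_{j-1}(S)P(X,S)\ge\frac Yb,
\]
where $Y=\sum_{X,\,S\ne\bullet}\mu_j(X)Q_j(S^+)P(X,S)$.

Let $Y'$ be the expected total payment, under honest play, to all nodes in subtrees whose root is at level $j$ and has at least two children. A recruited agent produces such a subtree with probability at most $d^2a_j^2$. By (\ref{eq:solver}), $Y'\le d^2a_j^2W_j\le d^2a_jK$.

Every payment to a forwarder at level $j$ or $j-1$ is counted in $Y$, $D_j$ or $Y'$. Hence $V_j+V_{j-1}\le bV_j+D_j+d^2a_jK$.
\end{prf}

Without its last two terms, (\ref{eq:rec}) would force payments to grow by the factor $\rho$ at each step towards the root. The two terms describe the only ways to avoid this growth: rewarding direct referrals, and rewarding forks. Collapse-proofness limits both.

\begin{lemma}\label{lem:cp}
If a mechanism is SP and $\lambda$-CP, then $K\le\lambda\cdot\cost$. If it is SP and CP, then also $D_j\le(p/a_{j-1})V_j$ for $1\le j<H$.
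\end{lemma}
\begin{prf}
Collapsing a whole subtree gives $\Phi(X,\bullet)\le\lambda\Phi(X,S)$. Therefore
\[
a_jW_j\le\lambda\sum_{X,S}\mu_j(X)Q_j(S)\Phi(X,S)\le\lambda\cdot\cost .
\]
Now let $\lambda=1$. We have $\Phi(X,S)\ge\Phi(X,\bullet)$ for every $X$, while (\ref{eq:solver}) gives the opposite inequality for the weighted sums. So, at every level $j$,
\begin{equation}\label{eq:inv}
\Phi(X,S)=\Phi(X,\bullet)\quad\text{if $\mu_j(X)>0$ and $S$ has height at most $j$.}
\end{equation}
Let $j\ge1$ and $\mu_j(X)>0$. Form $X^+$ by giving the hole of $X$ one child, which becomes the new hole. Then $\mu_{j-1}(X^+)=\tau_j\mu_j(X)>0$. By (\ref{eq:inv}), the payment to the root of $S^+$ in $X[S^+]=X^+[S]$ is
\[
\Phi(X,S^+)-\Phi(X^+,S)=\Phi(X,\bullet)-\Phi(X^+,\bullet),
\]
which does not depend on $S$. By (\ref{eq:unary}), the case $S=\bullet$ therefore accounts for exactly the fraction $p/a_{j-1}$ of the payments to level-$j$ forwarders with one child.
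\end{prf}

\begin{theorem}[Impossibility Result]\label{thm:lower}
Consider a feasible SP and CP mechanism with deadline $H$, and put $L=H-h+1$. Then
\[
\cost=\Omega\big(\log n+\Gamma(n)/L\big).
\]
If $\varphi<b<2$, then also $\cost=\Omega(\min\{n^\alpha,n/L\})$.
\end{theorem}
\begin{prf}
The expected number of recruited solvers at depth $k$ is at most $b^kp$. By Lemma~\ref{lem:est}(a), there is a constant integer $C_0\ge1$ such that, with probability at least $\sigma/2$, a winner is named at a depth greater than $h-C_0$. Her whole chain is paid, so $\cost=\Omega(\log n)$. This settles the case $b\ge2$.

Let $b<2$, and define
\[
Z(m)=\sum_{l=0}^m\big(b(b-1)\big)^l .
\]
Since $b(b-1)=b^{1-\alpha}$, the value $Z(h)$ has order $n^{1-\alpha}$, $\log n$ or $1$ according as $b>\varphi$, $b=\varphi$ or $b<\varphi$. Thus $\Gamma(n)=\Theta(n/Z(h))$.

For $2\le j<h$, Lemmas~\ref{lem:est}--\ref{lem:cp} give
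\[
V_{j-1}\le(b-1)(1+Cb^{-j})V_j+C\,\frac{b^j}{n}\,\cost .
\]
The product of all the factors $1+Cb^{-j}$ is bounded. Also $V_{h-1}\le\cost\le Cb^{h-1}\cost/n$. Iterating, we obtain for $1\le i<h$,
\begin{align}
V_i&\le C\,\frac{\cost}{n}\Big[(b-1)^{h-1-i}b^{h-1}+\sum_{j=i+1}^{h-1}(b-1)^{j-1-i}b^j\Big]\nonumber\\
&\le C\,\frac{\cost}{n}\,b^i\,Z(h-1-i).\label{eq:unroll}
\end{align}

For $1\le j<H$, let $q_j$ be the probability that a winner is named whose parent is at level $j$. That parent is paid at least $1$. Either her subtree is $\bullet^+$, or she has both a solver child and another successful child. A recruited agent produces a subtree of the second kind with probability at most $d^2pa_j$. By (\ref{eq:solver}) and Lemma~\ref{lem:cp},
\[
q_j\le D_j+d^2p\,a_jW_j\le\frac{p}{a_{j-1}}V_j+d^2p\cdot\cost .
\]
For $j<h$, (\ref{eq:unroll}) now gives $q_j\le C\,Z(h-1-j)\,\cost/n$. For $j\ge h$ we have $a_{j-1}=\Omega(1)$ and $V_j\le\cost$, so $q_j\le C\,\cost/n$.

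By the choice of $C_0$, the first $H-h+C_0=O(L)$ of the $q_j$ sum to at least $\sigma/2$. Hence $\sigma/2\le C\,L\,Z(h)\,\cost/n$, which proves the first claim. If $b>\varphi$, then $Z$ grows geometrically and $\sum_{j<h}Z(h-1-j)=O(Z(h))$. In that case $\sigma/2\le C(Z(h)+L)\,\cost/n$, which proves the second.
\end{prf}

\noindent\textbf{Discussion:} The proof uses only sybil attacks that are allowed in \cite{Chen}, and only collapses of entire subtrees.

\subsection{A Mechanism That Attains the Bound}
The mechanism has one component for each term on the right of (\ref{eq:rec}). Its fees are the fixed payments of \cite{KR}. Its referral bonuses adapt the direct referral idea of \cite{Chen}, and they are zero until Section~\ref{sec:approx}.

\begin{definition}[Fork Mechanism, \texttt{FORK}]
The parameters are fees $f_1,\dots,f_{h-1}\ge1$, a number $g\ge0$, referral bonuses $0=e_0\le e_1\le\dots\le e_{h-1}=\bar e$, and a prize $B\ge1+g+\bar e+\sum_jf_j$. The deadline is $h$. On a nonempty report, the leftmost leaf wins, and payments are made as follows.
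\begin{enumerate}
\item Each forwarder on the winning chain receives $f_j$, where $j$ is her level.
\item If there are at least two leaves, and the lowest common ancestor of all leaves is an agent, she receives the fork bonus $g+\bar e$.
\item The winner receives what remains of $B$.
\item If there is only one leaf, at level $j$, then it additionally receives $e_1+\dots+e_j$, and its parent, if an agent, receives $e_{j+1}$.
\end{enumerate}
\end{definition}
The mechanism is feasible and pays only the winning chain. Its total payment never exceeds $B+\sum_je_j$.

\begin{lemma}\label{lem:expost}
In \texttt{FORK}, a solver cannot gain from a sybil attack, whatever the other agents do. If $\bar e=0$, then \texttt{FORK} is CP.
\end{lemma}
\begin{prf}
We first show that the amount paid by Steps 1--3 to the nodes of $S$ in $X[S]$ depends only on $X$. Call this amount $\Phi_0(X)$. If $X$ has a leaf to the left of the hole, the amount is zero. Otherwise the winner lies in $S$, and the amount is $B$ minus the payments to the proper ancestors of the hole. Their fees are fixed. One of them receives the fork bonus exactly when $X$ has a second leaf and the lowest common ancestor of the leaves of $X$ is an agent. None of this depends on $S$.

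Step 4 pays nothing if $X$ has a second leaf. Otherwise, if the hole is at level $j$, it pays the nodes of $S$ at most $e_1+\dots+e_j$, with equality for $S=\bullet$. Thus $\Phi(X,S)\le\Phi(X,\bullet)$. Since payments are nonnegative, the first claim follows.

Now let $\bar e=0$. Let $A$ be a connected set in $T$, with top node $v$ and with context $X$ at $v$. The node $x_A$ has the same context in $T/A$. There are three cases.

(i) If $v$ is not on the winning chain, neither is $x_A$, and it receives nothing.

(ii) If $A$ contains the winner, it contains the entire winning chain from $v$ downwards. It receives $\Phi_0(X)$, and $x_A$ cannot receive more.

(iii) Otherwise $v$ is on the winning chain, the winner is unchanged by the collapse, and $x_A$ is a forwarder with the same fee as $v$. Suppose $x_A$ receives the fork bonus. Then all leaves of $T$ lie below $v$, and two of them have their lowest common ancestor at a node $v'\in A$. The lowest common ancestor of all leaves of $T$ lies on the path from $v$ to $v'$, which is contained in $A$. So $A$ already received the fork bonus in $T$.
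\end{prf}

It remains to deter the non-solvers. The next lemma is a converse of Lemma~\ref{lem:rec}.

\begin{lemma}\label{lem:sp}
There are constants $c_0,\Lambda>0$ with the following property. Given $g$ and $(e_j)$, put $t_j=g\,b^j/n+(e_j-e_{j-1})b^{-j}$. Suppose that $1\le z_1\le\dots\le z_{h-1}$ and
\begin{equation}\label{eq:suff}
\rho\,z_{j-1}\le z_j+c_0t_j\qquad(2\le j<h).
\end{equation}
Then \texttt{FORK} is SP for some fees $f_j\in[z_j,\Lambda z_j]$ and every admissible $B$.
\end{lemma}
\begin{prf}
Let $\Lambda_j=(\eta_1\cdots\eta_j)^2$ and $f_j=\Lambda_jz_j$. Since $\sum_{j<h}b^j/n=O(1)$, all $\Lambda_j$ are at most a constant $\Lambda$.

By Lemma~\ref{lem:expost}, it suffices to consider an attack by a non-solver $v$ at a level $j\ge1$. Let $m_i$ be the distance from her top identity to the identity that invites contact $i$, with $m_i=\infty$ if $i$ is not invited. Let $N$ be the set of her successful contacts when she is honest, and $N'$ the same set under the attack. In every realization, $N'\subseteq N$. Put $\Delta_i=a_{j-1}-a_{j-1-m_i}$.

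Contact $i$ is active with probability $b/d$. Given this, another contact is active with probability $\E[\xi;\xi\ge2]/b\ge1-1/b$. The subtrees of the contacts are independent, so
\begin{align*}
\Pr[i\in N']&=\tfrac bd\,a_{j-1-m_i},\\
\Pr[N=\{i\},\ i\notin N']&\ge\tfrac bd\,u_j\Delta_i,\\
\Pr[\,|N|=2,\ i\in N\setminus N']&\ge\tfrac bd\,u_j\Delta_i\,(1-\tfrac1b)\,a_{j-1},\\
\Pr[N=\{i\},\ i\text{ is a solver}]&\ge\tfrac bd\,u_j\,p\ \ge\ \tfrac bd\,u_j\Delta_i\,p/a_{j-1}.
\end{align*}

{\em Fees.} The agent can earn fees only if her context has no leaf to the left of the hole. In that case honesty pays $f_j$ when $N\ne\emptyset$. The attack pays $f_j+f_{j-1}+\dots+f_{j-m_i}$ for some $i\in N'$, and nothing if $N'=\emptyset$. Her conditional expected gain in fees, $G$, therefore satisfies
\[
G\le\frac bd\sum_i\big(s_i-u_j\Delta_if_j\big),\qquad s_i=a_{j-1-m_i}\sum_{l=j-m_i}^{j-1}f_l ,
\]
where $s_i=0$ if $m_i=0$ or $m_i\ge j$.

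{\em Bonuses.} She can earn a bonus only if her context has no other solver. In that case honesty pays $g+\bar e$ if $|N|\ge2$, pays $e_j$ if $N$ consists of one solver, and pays nothing otherwise. The attack pays $g+\bar e$ if $|N'|\ge2$, pays $e_{j-m_i}$ if $N'$ consists of one solver $i$, and pays nothing otherwise. So the attack never raises her bonus. It lowers it by at least $g$ if $|N|=2$ and $N'\ne N$. It lowers it by at least $e_j-e_{j-1}$ if $N$ consists of one solver $i$ with $m_i\ge1$. Since $\Delta_i=0$ when $m_i=0$, her conditional expected loss $U$ satisfies
\[
U\ge\frac bd\sum_iu_j\Delta_i\Big[\frac g2\Big(1-\frac1b\Big)a_{j-1}+(e_j-e_{j-1})\frac p{a_{j-1}}\Big].
\]
By Lemma~\ref{lem:est}(a,b), there is a constant $c_1>0$ with $\kappa U\ge\frac bd\sum_ic_1t_j\Delta_i$. Set $c_0=c_1/\Lambda$.

{\em Comparison.} Her total expected gain is $\pi G-\pi'U$, where $\pi$ and $\pi'$ are the probabilities of the two conditions on her context. We have $\pi\le1$, and $\pi'\ge\kappa$ by Lemma~\ref{lem:est}(c). As $U\ge0$, it suffices to prove $G\le\kappa U$. This follows if
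\begin{equation}\label{eq:goal}
s_i\le\Delta_i\,y_j\ \text{ for all }i,\qquad\text{where }y_j=u_jf_j+c_1t_j .
\end{equation}
Only $1\le m_i<j$ needs an argument. For $1\le l<j$, monotonicity, (\ref{eq:suff}) and $u_j\ge1/\eta_j$ give
\[
\rho\,\eta_lf_l\le\eta_j\Lambda_{j-1}\,\rho z_{j-1}\le\eta_j\Lambda_{j-1}z_j+\Lambda c_0t_j\le y_j .
\]
By Lemma~\ref{lem:est}(b), $a_{l-1}f_l\le(a_l-a_{l-1})y_j$. Hence
\[
s_i\le\sum_{l=j-m_i}^{j-1}a_{l-1}f_l\le(a_{j-1}-a_{j-1-m_i})\,y_j ,
\]
which is (\ref{eq:goal}).
\end{prf}

\begin{theorem}[Possibility Result]\label{thm:upper}
For every $b>1$ there is a deterministic, feasible, SP and CP mechanism with deadline $h$ whose total payment is $O(\Gamma(n))$ on every report.
\end{theorem}
\begin{prf}
Use \texttt{FORK} with $\bar e=0$, the fees of Lemma~\ref{lem:sp}, and $B=1+g+\sum_jf_j=O(g+\sum_jz_j)$. It is CP by Lemma~\ref{lem:expost}. We satisfy (\ref{eq:suff}) as follows.
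\begin{itemize}
\item If $b\ge2$, then $\rho\le1$. Take $z_j=1$ and $g=0$. Then $B=O(\log n)$.
\item If $\varphi<b<2$, take $z_j=\rho^j$ and $g=0$. As $\rho=b^\alpha$, we get $B=O(n^\alpha)$.
\item If $b=\varphi$, then $\rho=b$. Take $z_j=b^j(h+1-j)/(h+1)$ and $g=n/(c_0h)$. Here $z_0=1$ and $z_j/z_{j-1}\ge2b/3>1$ for $1\le j<h$. Also $\rho z_{j-1}-z_j=b^j/(h+1)\le c_0t_j$. Finally $\sum_jz_j=O(b^h/h)$, so $B=O(n/\log n)$.
\item If $b<\varphi$, take $z_j=1$ and $g=\rho n/c_0$. Then $B=O(n)$.
\end{itemize}
In each case the mechanism is SP by Lemma~\ref{lem:sp}.
\end{prf}

\noindent\textbf{Discussion:}
\begin{itemize}
\item The golden ratio comes from comparing two growth rates. At each step towards the root, the fee needed to deter a sybil grows by the factor $1/(b-1)$. The probability that a successful agent is a fork grows by the factor $b$. The rates agree when $b(b-1)=1$.
\item Among the incentive constraints, only those of the non-solvers are met in expectation. Collapse-proofness, the solvers' sybil-proofness, the unit payments and the budget all hold outcome by outcome.
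\item CP does not cover coalitions that can also delete the chains of other agents. No SP and CP mechanism with $H\ge2$ that names a winner on every nonempty report can resist those. Consider a single agent $v$ at depth one with two solver children. By (\ref{eq:inv}), $v$ and either child could obtain the entire payment by deleting the other child and collapsing. Both children would therefore have to be paid zero, yet one of them wins.
\end{itemize}

\section{Approximate Version of Collapse-Proofness}\label{sec:approx}
The identity (\ref{eq:inv}) needs exact CP. With any fixed slack, direct referral bonuses become useful and the exponent drops. Further constant slack does not lower it again.

\begin{lemma}\label{lem:K}
Let $1<b<2$. Every feasible SP mechanism with $H\le n^{1/3}$ has $K=\Omega\big(n^{\theta/(1+\theta)}/\sqrt{\log n}\big)$. The logarithm can be omitted if $b\ne\varphi$.
\end{lemma}
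\begin{prf}
We may assume $K\le\sqrt n$. Recall that $K\ge\cost\ge\sigma$. Let $M$ be a large constant, and let $i$ be the least integer with $b^i\ge MK$. Then $1\le i<h$ and $b^i=\Theta(K)$.

The expected payment to solvers at level $j$ is $pW_j\le pK/a_j$, and this bounds the probability of a winner at that level. By Lemma~\ref{lem:est}(a), a winner is named at level $i$ or higher with probability at most $CKb^{-i}+CKH/n\le C/M+o(1)$. For large $M$ this is at most $\sigma/2$. Every other winning chain has a forwarder at level $i$, so $V_i\ge\sigma/2$.

By (\ref{eq:unary}) and (\ref{eq:solver}), $D_j\le bpW_j\le CKb^{-j}$ for $1\le j<h$. Lemma~\ref{lem:rec} gives
\[
V_{j-1}\le(b-1)V_j+CK\big(b^{-j}+b^j/n\big)\qquad(2\le j<h).
\]
Iterating as in (\ref{eq:unroll}), with $V_{h-1}\le K$, we obtain
\[
\frac\sigma2\le V_i\le CKb^{-i}+C\,\frac Kn\,b^i\,Z(h-1-i),
\]
where $C$ does not depend on $M$. Choose $M$ so that the first term on the right is at most $\sigma/4$. Then $K^2Z(h-1-i)=\Omega(n)$. The factor $Z(h-1-i)$ is $O((n/K)^{1-\alpha})$, $O(\log n)$ or $O(1)$ according as $b>\varphi$, $b=\varphi$ or $b<\varphi$. Solving for $K$ proves the lemma.
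\end{prf}

\begin{theorem}\label{thm:approx}
Let $1<b<2$.
\begin{enumerate}
\item[(a)] For any $\lambda\ge1$, which may depend on $n$, every feasible SP and $\lambda$-CP mechanism with $H\le n^{1/3}$ has $\cost=\Omega\big(n^{\theta/(1+\theta)}/(\lambda\sqrt{\log n})\big)$.
\item[(b)] For every fixed $\lambda>1$ there is a feasible SP and $\lambda$-CP mechanism with deadline $h$ that pays $O_\lambda\big(n^{\theta/(1+\theta)}\log n\big)$ on every report.
\end{enumerate}
\end{theorem}
\begin{prf}
Part (a) follows from Lemmas~\ref{lem:cp} and~\ref{lem:K}.

For (b), use \texttt{FORK}. Let $i=\lceil\frac\theta{1+\theta}\log_bn\rceil$. Set $e_j-e_{j-1}=\rho b^j/c_0$ for $2\le j\le i$, and $e_j=e_i$ for $j>i$. Let $e_1$ be the sum of these increments divided by $\lambda-1$, so that $\bar e=\lambda e_1=O_\lambda(b^i)$. If $b>\varphi$, take $g=0$ and $z_j=\rho^{\max\{j-i,0\}}$. If $b\le\varphi$, take $g=\rho n/(c_0b^i)$ and $z_j=1$.

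Condition (\ref{eq:suff}) holds for $j\le i$ because of the referral bonuses, and for $j>i$ by the choice of $z_j$ and $g$. With the fees of Lemma~\ref{lem:sp}, the mechanism is SP. Put $E=\sum_je_j$ and
\[
B=1+g+\bar e+\sum_jf_j+\frac E{\lambda-1}.
\]
The total payment is at most $B+E=O_\lambda\big(hb^i+(n/b^i)^\theta\big)$, as required.

To verify $\lambda$-CP, we return to the three cases of Lemma~\ref{lem:expost}. Case (i) is unchanged. In case (ii), the coalition receives at least $\Phi_0(X)$, and $\Phi_0(X)\ge E/(\lambda-1)$ by the choice of $B$. The merged node receives at most $\Phi_0(X)+E\le\lambda\Phi_0(X)$.

In case (iii), the fee and the fork bonus are handled as before. Suppose instead that $x_A$ receives a referral bonus $e_j$. Then the winner is the only leaf of $T/A$, and her parent in $T$ belongs to $A$. If $T$ has another leaf, that leaf lies in $A$. The lowest common ancestor of all leaves then lies on the path from $v$ to the winner's parent, so $A$ received $g+\bar e\ge e_j$. If $T$ has no other leaf, the winner's parent received a referral bonus of at least $e_1\ge e_j/\lambda$.
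\end{prf}

The cost also remains polynomial under the original definition of \cite{Nath}, which constrains only the winning chain. The winner may here be selected by any rule, for example as the nearest solver.

\begin{corollary}\label{cor:position}
Let $1<b<2$. Consider an SP mechanism with deadline $h$ that names a winner on every nonempty report. Suppose it pays $r(k,t)$ to the agent at depth $k$ of a winning chain of length $t$, and nothing to anyone else. If
\[
r(k,t-m)\le\sum_{l=0}^mr(k+l,t)\qquad\text{whenever }k+m\le t\le h,
\]
then $\cost=\Omega\big(n^{\theta/(1+\theta)}/\log^{3/2}n\big)$.
\end{corollary}
\begin{prf}
By Lemma~\ref{lem:est}, the report is a single chain of length $h$ with probability at least $b^h(1-p)^{h-1}p\,\kappa=\Omega(1)$. Hence $\sum_kr(k,h)\le C\cdot\cost$. The hypothesis with $t=h$ then bounds every reward by $C\cdot\cost$, so no report costs more than $Ch\cdot\cost$. Since $\sum_X\mu_j(X)\le b^{h-j}$ and $a_j\le Cb^j/n$, we get $K\le Ch\cdot\cost$. Now apply Lemma~\ref{lem:K}.
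\end{prf}

\section{Cost Critical and Time Critical Tasks}
Following \cite{Nath}, we distinguish a planner who needs the task done as early as possible from one who would wait in order to pay less.

\begin{definition}[Optimal Cost]
For $H\ge h$, let $\OPT(H)$ be the infimum of $\cost$ over all feasible SP and CP mechanisms with deadline at most $H$.
\end{definition}

\begin{theorem}[Characterization of the Optimal Cost]\label{thm:char}
\begin{enumerate}
\item[(a)] {\em Time critical tasks.} If $H=h+O(1)$, then $\OPT(H)=\Theta(\Gamma(n))$ for every $b>1$.
\item[(b)] {\em Cost critical tasks.} If $b\ge2$, then $\OPT(H)=\Theta(\log n)$ for every $H\ge h$. If $\varphi<b<2$, then $\OPT(H)=\Theta(n^\alpha)$ for $h\le H\le n^{1-\alpha}$. If $b\le\varphi$, then $\OPT(H)=n^{1-o(1)}$ for $h\le H\le n^{o(1)}$.
\end{enumerate}
\end{theorem}
\begin{prf}
Theorem~\ref{thm:upper} gives $\OPT(H)=O(\Gamma(n))$ for all $H\ge h$. The lower bounds follow from Theorem~\ref{thm:lower}, with $L=O(1)$ in (a) and $L\le H$ in (b).
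\end{prf}

\noindent\textbf{Discussion:} The two planners can use the same mechanism. Extra time is worth little, while a larger branching factor is worth a great deal. For example, the optimal cost has order $n$ at $b=1.6$, about $n^{0.38}$ at $b=1.8$, and $\log n$ at $b=2$.

\section{Conclusions and Future Work}
On a bounded-degree branching process, a planner can be exactly collapse-proof, be sybil-proof in equilibrium, and pay every member of the winning chain. We have determined the cost of doing so at the shortest deadline, up to a constant factor, for every branching factor above one. The threshold at two, which split contracts and direct referrals remove, returns once agents can merge as well as split.

Several questions remain. For $b\le\varphi$ we do not know the optimal cost under polynomially long deadlines. The analysis of the fork bonus assumes that an agent does not know which of her contacts are active, and better informed agents may raise the cost. Our lower bounds concern planners who see only the successful chains, so it would be useful to know how much can be saved with verifiable timestamps or identity audits.

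\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:est}}
Let $F(x)=1-\E(1-x)^\xi$. This function is increasing and concave on $[0,1]$, with $F(0)=0$, and $F(x)>x$ on $(0,1-\zeta)$. By inclusion--exclusion,
\[
bx(1-dx)\le F(x)\le bx .
\]
We have $a_0=p$ and $a_j=p+(1-p)F(a_{j-1})$. Hence $a_j$ is nondecreasing, and $F(a_{j-1})\le a_j\le p+F(a_{j-1})$. With deadline $H$, the honest report is nonempty with probability $F(a_{H-1})$.

(a) Induction gives $a_j\le pb^{j+1}/(b-1)$. Let $j^*$ be the last index at which this bound is at most $1/(2d)$. Then $b^{j^*}=\Theta(n)$ and $\sum_{l\le j^*}a_l=O(1)$. For $j\le j^*$,
\[
a_j\ge pb^j\prod_{l<j}(1-da_l)=\Omega(b^j/n).
\]
In particular, $a_{j^*}=\Omega(1)$. For $0\le j\le h-2$, the minimality of $h$ gives $F(a_j)<\sigma<F(\sigma)$, so $a_j<\sigma$. By concavity,
\begin{equation}\label{eq:growth}
a_{j+1}\ge\frac{F(\sigma)}\sigma\,a_j\qquad(0\le j\le h-2).
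\end{equation}
The ratio $F(\sigma)/\sigma$ is a constant greater than one, so $h\le j^*+O(1)$. Conversely, $\sigma\le F(a_{h-1})\le ba_{h-1}$ gives $b^h=\Omega(n)$. For $j^*<j<h$, the lower bound on $a_j$ follows from $a_j\ge a_{j^*}$.

(b) For $j<h$ we have $a_j\le p+\sigma$, which is bounded away from one. Hence $1/u_j\le1+Ca_{j-1}$. For $1\le j<h$, put $\rho_j=a_{j-1}/(a_j-a_{j-1})$. It is bounded, by (\ref{eq:growth}). The lower bound on $F$ gives $1/\rho_j\ge1/\rho-bd\,a_{j-1}$. Multiplying by $\rho\rho_j$, we get
\[
\rho_j\le\rho\,(1+bd\,\rho_j\,a_{j-1})\le\rho\,(1+Ca_{j-1}).
\]
Both claims now follow from (a).

(c) Condition on the agent being recruited. Each of her ancestors, including the root, has at most $d-1$ other active contacts. Such a contact at level $l$ is unsuccessful with probability $1-a_l$, independently of the others. The probability in question is therefore at least $\prod_{l=0}^{h-1}(1-a_l)^{d-1}$. This is $\Omega(1)$, because the $a_l$ are bounded away from one and have bounded sum. \hfill$\Box$

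\end{document}
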